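\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\eps{\varepsilon}
\def\E{\mathbb E}
\def\M{\mathbb M}
\def\R{\mathbb R}
\def\X{\mathbb X}
\def\Y{\mathbb Y}
\def\cA{\mathcal A}
\def\cK{\mathcal K}
\def\cP{\mathcal P}
\def\cW{\mathcal W}
\def\dif{\mathrm d}
\def\Cd{C^{\mathrm{deter}}}
\def\Cs{C^{\mathrm{stoch}}}
\def\lin{\preceq_{\mathrm{lin}}}

\begin{document}

\title[Comparison of stochastic Monge-Kantorovich problems]{Comparison of Stochastic Monge-Kantorovich Problems and the Blackwell Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

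\begin{abstract}
Conditioning the marginal kernels of a stochastic Monge-Kantorovich problem can only lower its value, whatever the deterministic cost. We prove the converse: a pair of kernels that is cheaper than an atomless pair for every cost is, in law, a conditional expectation of that pair. In particular, the optimal values determine the joint law of two atomless kernels. We also ask when the relabellings of a single cost suffice. For a continuous cost $h(y-x)$ on the line, they do exactly when $h$ is neither convex nor concave. For the $p$-Wasserstein metric of a geodesic space, they do unless the space is an interval, or is a tree and $p=1$.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

Let $\X$ and $\Y$ be Polish spaces, and give $\M:=\cP(\X)\times\cP(\Y)$ the topology of weak convergence. For $(\alpha,\beta)\in\M$ and a bounded Borel cost $c$, write
$$
\Cd(c,\alpha,\beta):=\inf_{\pi\in\Pi(\alpha,\beta)}\int c\,\dif\pi,
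$$
where $\Pi(\alpha,\beta)$ is the set of couplings of $\alpha$ and $\beta$.

By a \emph{pair} $(\mu,\nu)$ we mean two probability kernels from one probability space $(\Omega,\mathscr F,P)$ to $\X$ and to $\Y$, that is, a random element of $\M$. Different pairs may be defined on different spaces. A pair is \emph{atomless} if almost surely neither $\mu_\omega$ nor $\nu_\omega$ has an atom. Let $\cK(\mu,\nu)$ be the set of kernels $\pi$ with $\pi_\omega\in\Pi(\mu_\omega,\nu_\omega)$ for all $\omega$. X.~Zhang \cite{Zh} studied the problem
$$
\Cs(c,\mu,\nu):=\inf_{\pi\in\cK(\mu,\nu)}\E\int c\,\dif\pi_\omega .
$$
For $c\in C_b(\X\times\Y)$, his Theorem 1.1 gives
\begin{equation}\label{zhang}
\Cs(c,\mu,\nu)=\E\,\Cd(c,\mu_\omega,\nu_\omega).
\end{equation}
Our costs do not depend on $\omega$, so that the same cost can be applied to different pairs. They see a kernel $\pi$ only through its mean, which ranges over
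$$
\cA(\mu,\nu):=\{\E\pi_\omega:\pi\in\cK(\mu,\nu)\}\subset\cP(\X\times\Y).
$$

Write $(\mu,\nu)\preceq(\mu',\nu')$ if the two pairs have copies on a common probability space such that
$$
\mu=\E[\mu'\mid\mu,\nu],\qquad \nu=\E[\nu'\mid\mu,\nu].
$$
This is Blackwell's order \cite{Bl}: the first pair arises from the second by a loss of information. Since $\Cd(c,\cdot,\cdot)$ is convex, \eqref{zhang} shows that such a loss can only lower the optimal value. We ask whether this is the only way in which one pair can be cheaper than another for all costs. The first theorem says that it is, provided the more expensive pair is atomless.

\begin{theorem}\label{T1}
Let $(\mu',\nu')$ be an atomless pair and $(\mu,\nu)$ an arbitrary pair. The following are equivalent:

(a) $\Cs(c,\mu,\nu)\le\Cs(c,\mu',\nu')$ for every $c\in C_b(\X\times\Y)$;

(b) $\cA(\mu',\nu')\subset\cA(\mu,\nu)$;

(c) $(\mu,\nu)\preceq(\mu',\nu')$.
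\end{theorem}

\begin{corollary}\label{C1}
Let $(\mu',\nu')$ be an atomless pair.

(i) A pair with the same optimal values as $(\mu',\nu')$, for all $c\in C_b(\X\times\Y)$, has the same law.

(ii) If arbitrary pairs $(\mu^k,\nu^k)$ satisfy $\Cs(c,\mu^k,\nu^k)\to\Cs(c,\mu',\nu')$ for all such $c$, then they converge in law to $(\mu',\nu')$.
\end{corollary}

\begin{remark}
In causal inference $\omega$ is a covariate, $\mu_\omega$ and $\nu_\omega$ are the conditional laws of two potential outcomes, and $\cA(\mu,\nu)$ is the set of joint laws compatible with the data. It is well known that covariates tighten the resulting bounds, which is the implication (c)$\Rightarrow$(a); see \cite{FGZ,FR,JLS}. The closest earlier work we know is \cite{FGZ}, which gives conditions for strict tightening for particular classes of costs. We know of no earlier converse comparing two unrelated covariates.

The transport characterization of convex order in \cite{WZ} compares two measures on $\R^d$, and \cite{LV} compares two kernels separately at each $\omega$. Here the objects compared are laws on $\M$, and transport takes place only between $\X$ and $\Y$. For extensions of the measurability theory of \cite{Zh}, see \cite{BM}.
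\end{remark}

\begin{remark}
One atomless kernel is not enough. Let $\X=\{0,1\}$, and let $U=\mu_\omega(\{0\})$ be uniform on $[0,1]$ and independent of $\nu$. Put $D=c(0,\cdot)-c(1,\cdot)$, and let $Q_\omega$ be the quantile function of $D$ under $\nu_\omega$. The optimal cost at $\omega$ is $\nu_\omega(c(1,\cdot))+\int_0^UQ_\omega(s)\,\dif s$. Hence
$$
\Cs(c,\mu,\nu)=\E\nu_\omega(c(1,\cdot))+\frac12\,\E\iint \min(D(y),D(y'))\,\nu_\omega(\dif y)\nu_\omega(\dif y').
$$
If $\nu_\omega=V\rho_1+(1-V)\rho_2$ with distinct atomless $\rho_1,\rho_2$, this depends only on $\E V$ and $\E V^2$. Two different laws of $V$ with the same two moments thus satisfy (a) but not (c).
\end{remark}

Theorem \ref{T1} is closely tied to the next result. On atomless marginals, convexity is in the limit the only restriction on how an optimal cost can depend on them.

\begin{theorem}\label{T2}
Let $\Phi:\M\to\R$ be bounded, convex and lower semicontinuous, and let $(\mu,\nu)$ be an atomless pair. There are $c_k\in C_b(\X\times\Y)$ such that
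$$
\lim_{k\to\infty}\E\big|\Cd(c_k,\mu_\omega,\nu_\omega)-\Phi(\mu_\omega,\nu_\omega)\big|=0.
$$
\end{theorem}

We next ask which costs are needed in Theorem \ref{T1}. Let $Z$ be a path-connected metric space and $c_0:Z\times Z\to\R$ a continuous function. A \emph{relabelling} of $c_0$ is a cost $c_0(f(x),g(y))$, where $f:\X\to Z$ and $g:\Y\to Z$ are continuous with relatively compact ranges. Write $(\mu,\nu)\preceq_{c_0}(\mu',\nu')$ if the inequality in (a) holds for all relabellings of $c_0$.

A \emph{statistic} is a function $\ell(\alpha,\beta)=\alpha(u)+\beta(v)$ on $\M$, with $u\in C_b(\X)$ and $v\in C_b(\Y)$. Write $(\mu,\nu)\lin(\mu',\nu')$ if
$$
\E|\ell(\mu,\nu)|\le\E|\ell(\mu',\nu')|\quad\text{for every statistic }\ell.
$$
Constants are statistics, so this says that each real variable $\ell(\mu,\nu)$ is below $\ell(\mu',\nu')$ in convex order. It is the linear convex order, or lift zonoid order, of \cite{KM}.

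\begin{theorem}\label{T3}
Let $h:\R\to\R$ be continuous and not affine, and put $c_0(z,z')=h(z'-z)$. Let $(\mu',\nu')$ be atomless and $(\mu,\nu)$ arbitrary. Then $(\mu,\nu)\preceq_{c_0}(\mu',\nu')$ is equivalent to

(i) $(\mu,\nu)\lin(\mu',\nu')$, if $h$ is convex or concave;

(ii) $(\mu,\nu)\preceq(\mu',\nu')$, otherwise.
\end{theorem}

\begin{remark}\label{R-pop}
The two orders differ, as they do for random vectors. In the simplex of probability vectors in $\R^3$, let $\xi$ be uniform on the three midpoints of the sides. Let $\xi'$ be the centre with probability $1/2$ and each vertex with probability $1/6$. Take uniform laws $\rho_1,\rho_2,\rho_3$ on disjoint compact intervals, put $\mu=\sum\xi_i\rho_i$ and $\mu'=\sum\xi_i'\rho_i$, and let $\nu=\nu'=\rho_1$. Popoviciu's inequality \cite{Po} states that, for convex $\varphi:\R\to\R$,
$$
\frac13\sum_{i<j}\varphi\Big(\frac{t_i+t_j}2\Big)\le\frac16\sum_{i=1}^3\varphi(t_i)+\frac12\varphi\Big(\frac{t_1+t_2+t_3}3\Big).
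$$
It gives $(\mu,\nu)\lin(\mu',\nu')$. But $\E\min_i\xi_i=0<\E\min_i\xi'_i$, so Jensen's inequality rules out $(\mu,\nu)\preceq(\mu',\nu')$.
\end{remark}

Section 2 shows how a transport problem can compute a maximum of statistics, and gives a topological criterion for a given cost to do so. Section 3 deduces the results above. Section 4 proves the analogue of Theorem \ref{T3} for the Wasserstein metrics between kernels over an arbitrary geodesic space.

\section{Preliminaries}

Throughout this section, $c_0$ is a continuous cost on a path-connected metric space $Z$. We call it \emph{separable} if it is the sum of a function of $z$ and a function of $z'$. Couplings of image measures lift to couplings of the original measures, so
\begin{equation}\label{lift}
\Cd\big(c_0(f(\cdot),g(\cdot)),\alpha,\beta\big)=\Cd(c_0,f_\#\alpha,g_\#\beta)
\end{equation}
for Borel maps $f,g$ with relatively compact ranges.

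We use the following classical theorem \cite[Theorem 2]{St}. Let $Q,Q'$ be probability measures on a compact convex metrizable subset of a locally convex space, with $\int\Phi\,\dif Q\le\int\Phi\,\dif Q'$ for all continuous convex $\Phi$. Then $Q'=\int T(m,\cdot)\,Q(\dif m)$ for a probability kernel $T$ such that $T(m,\cdot)$ has barycentre $m$.

\begin{lemma}\label{L-str}
If $\E\Phi(\mu,\nu)\le\E\Phi(\mu',\nu')$ whenever $\Phi$ is a maximum of finitely many statistics, then $(\mu,\nu)\preceq(\mu',\nu')$.
\end{lemma}

\begin{proof}
Embed $\X,\Y$ homeomorphically as Borel subsets of compact metric spaces $\bar\X,\bar\Y$. By the Hahn--Banach and Dini theorems, each continuous convex function on $\cP(\bar\X)\times\cP(\bar\Y)$ is a uniform limit of finite maxima of statistics. The theorem just quoted therefore applies to the laws $Q,Q'$ of the two pairs. Both are carried by $\M$, and $Q(\dif m)T(m,\dif m')$ is the required joint law.
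\end{proof}

The next lemma allows randomized labels in place of $f$ and $g$. It is the only place where the absence of atoms is used directly. The device is the purification of mixed strategies from \cite{DWW} and, in approximate form, \cite{AKRRW}.

\begin{lemma}\label{L-pur}
Let $S\subset Z$ be finite, let $K:\X\to\cP(S)$ and $L:\Y\to\cP(S)$ be continuous, and put
$$
\Psi(\alpha,\beta):=\Cd\Big(c_0,\int K\,\dif\alpha,\int L\,\dif\beta\Big).
$$
Let $(\mu',\nu')$ be atomless.

(i) $\Psi(\mu',\nu')$ is an $L^1$ limit of variables $\Cd(c,\mu',\nu')$, with $c$ a relabelling of $c_0$.

(ii) If $(\mu,\nu)\preceq_{c_0}(\mu',\nu')$, then $\E\Psi(\mu,\nu)\le\E\Psi(\mu',\nu')$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the restriction of $\Cd(c_0,\cdot,\cdot)$ to $\cP(S)^2$. It is convex and Lipschitz. When proving (i), take $(\mu,\nu)=(\mu',\nu')$ below.

{\bf (Step 1):} Let $f:\X\to S$ and $g:\Y\to S$ be Borel. Choose a path $\gamma:[0,1]\to Z$ through all points of $S$, and factor $f,g$ through $\gamma$. The theorems of Lusin and Tietze give continuous maps $f_k,g_k$ into $\gamma([0,1])$ with
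$$
(\E\mu+\E\mu')(f_k\ne f)+(\E\nu+\E\nu')(g_k\ne g)\to0.
$$
If $|c_0|\le M$ on $\gamma([0,1])^2$, then \eqref{lift} gives
$$
\big|\Cd(c_0(f_k,g_k),\alpha,\beta)-\Gamma(f_\#\alpha,g_\#\beta)\big|\le2M\big(\alpha(f_k\ne f)+\beta(g_k\ne g)\big).
$$
Thus $\Gamma(f_\#\mu',g_\#\nu')$ is an $L^1$ limit of the kind required in (i). Under the hypothesis of (ii), we also obtain from \eqref{zhang}
\begin{equation}\label{borel}
\E\Gamma(f_\#\mu,g_\#\nu)\le\E\Gamma(f_\#\mu',g_\#\nu').
\end{equation}

{\bf (Step 2):} Partition $\X$ into countably many nonempty Borel sets $D$ of diameter at most $1/N$, and choose $x_D\in D$. Let $F_N$ be a random map which is constant on each $D$, its values being independent with laws $K(x_D)$. Define $G_N$ on $\Y$ in the same way from $L$. Denote expectation over these labels by $\hat\E$.

Fix $\alpha\in\cP(\X)$. The random vector $(F_N)_\#\alpha$ has mean $\sum_D\alpha(D)K(x_D)$, which tends to $\int K\,\dif\alpha$. The sum of the variances of its coordinates is at most
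\begin{equation}\label{var}
\sum_D\alpha(D)^2\le(\alpha\otimes\alpha)\{d_\X\le1/N\}\longrightarrow\theta(\alpha):=\sum_x\alpha(\{x\})^2 .
\end{equation}
The same holds for $G_N$. Put $\Gamma_N(\alpha,\beta):=\Gamma((F_N)_\#\alpha,(G_N)_\#\beta)$. For atomless $\alpha,\beta$ we get
$$
\hat\E|\Gamma_N(\alpha,\beta)-\Psi(\alpha,\beta)|\to0.
$$
For arbitrary $\alpha,\beta$, Jensen's inequality gives
$$
\liminf_N\hat\E\,\Gamma_N(\alpha,\beta)\ge\Psi(\alpha,\beta).
$$
All these quantities are uniformly bounded. By the first limit and Fubini's theorem, suitable realizations of the labels make $\E|\Gamma_N(\mu',\nu')-\Psi(\mu',\nu')|$ arbitrarily small. With Step 1 this proves (i). For (ii), apply \eqref{borel} to $F_N,G_N$, take $\hat\E$, and use Fatou's lemma on the left and dominated convergence on the right.
\end{proof}

Given points $z_i,z'_j\in Z$ and real numbers $\psi_i,\phi_j$, we call
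$$
s_{ij}:=c_0(z_i,z'_j)+\psi_i-\phi_j
$$
their \emph{slack matrix}. The $z_i$ are its rows and the $z'_j$ its columns.

\begin{definition}
A \emph{staircase of order} $n\ge2$ for $c_0$ is a nonnegative slack matrix $(s_{ij})_{1\le i,j\le n}$ with
$$
s_{ij}=0\ \text{ for }j\in\{i,i+1\},\qquad s_{ij}\ge s_{n1}>0\ \text{ for }i>j.
$$
A \emph{chordless path} is a slack matrix $(s_{ij})_{0\le i<n,\ 0\le j\le n}$ which vanishes for $j\in\{i,i+1\}$ and is strictly positive elsewhere.
\end{definition}

The model staircase is $s_{ij}=1_{\{i>j\}}$. For it, formula \eqref{max} below is a discrete form of the bound of Makarov \cite{Ma} and R\"uschendorf \cite{Ru}. Kalai and Zemel \cite{KZ} used a similar idea, arcs placed in series, to write a minimum of additive games as a flow game.

\begin{proposition}\label{P-max}
Suppose that $c_0$ has a staircase of order $n$. Let $\Phi$ be a maximum of at most $n$ statistics, and let $(\mu',\nu')$ be atomless.

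(i) $\Phi(\mu',\nu')$ is an $L^1$ limit of variables $\Cd(c,\mu',\nu')$ with $c\in C_b(\X\times\Y)$.

(ii) If $(\mu,\nu)\preceq_{c_0}(\mu',\nu')$, then $\E\Phi(\mu,\nu)\le\E\Phi(\mu',\nu')$.
\end{proposition}

\begin{proof}
Put $\eta=s_{n1}$ and $r=1/(6n)$. For $a,b\in[-r,r]^n$ define probability vectors
$$
A_i(a)=\tfrac1n-a_i+a_{i-1},\qquad B_i(b)=\tfrac1n+b_i-b_{i-1},
$$
with indices modulo $n$. Let $w=a+b$. We claim that
\begin{equation}\label{max}
\min_{\pi\in\Pi(A(a),B(b))}\sum_{i,j}s_{ij}\pi_{ij}=\eta\big(\max_kw_k-w_n\big).
\end{equation}
Every coupling moves at least $\sum_{i\le k}(B_i-A_i)=w_k-w_n$ units of mass from rows $i>k$ to columns $j\le k$. Each such unit costs at least $\eta$, which proves one inequality.

For the other, let $t_k=\max_lw_l-w_k$. Then $0\le t_k\le4r\le A_k$. Put $\pi_{k,k+1}=t_k$ and $\pi_{kk}=A_k-t_k$, again modulo $n$, and let the other entries vanish. Column $k$ receives $A_k-t_k+t_{k-1}=B_k$, and the total cost is $\eta t_n$. This proves \eqref{max}.

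After rescaling $\Phi$ and repeating statistics if necessary, write
$$
\Phi(\alpha,\beta)=\max_{1\le k\le n}\big(\alpha(u_k)+\beta(v_k)\big),\qquad |u_k|,|v_k|\le1.
$$
With $u=(u_k)$ and $v=(v_k)$, take in Lemma \ref{L-pur}
$$
K(x)=\sum_iA_i(ru(x))\,\delta_{z_i},\qquad L(y)=\sum_jB_j(rv(y))\,\delta_{z'_j}.
$$
The maps $A,B$ are affine, and $c_0(z_i,z'_j)=s_{ij}-\psi_i+\phi_j$. Hence \eqref{max} gives
\begin{equation}\label{psi}
\Psi=\ell+\eta r\,\Phi\quad\text{on }\M
\end{equation}
for some statistic $\ell$. Adding a function $u_0(x)+v_0(y)$ to a cost adds the corresponding statistic to its optimal value. So (i) follows from Lemma \ref{L-pur}(i).

For (ii), by \eqref{psi} and Lemma \ref{L-pur}(ii) it remains to show that $\E\mu=\E\mu'$ and $\E\nu=\E\nu'$. A separable cost has no staircase, because the prescribed zeros would force $s\equiv0$. Thus $c_0(z,z')\ne c_0(\tilde z,z')$ for some $z,\tilde z,z'$. Given a continuous $u_0:\X\to[0,1]$, apply Lemma \ref{L-pur}(ii) with $K=u_0\delta_z+(1-u_0)\delta_{\tilde z}$ and $L=\delta_{z'}$, and then with $1-u_0$ in place of $u_0$. The two inequalities give $\E\mu(u_0)=\E\mu'(u_0)$. The argument for $\nu$ is symmetric.
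\end{proof}

\begin{corollary}\label{C-crit}
Let $(\mu',\nu')$ be atomless.

(i) If $c_0$ is not separable, then $(\mu,\nu)\preceq_{c_0}(\mu',\nu')$ implies $(\mu,\nu)\lin(\mu',\nu')$.

(ii) If $c_0$ has staircases of arbitrarily large order, then $(\mu,\nu)\preceq_{c_0}(\mu',\nu')$ if and only if $(\mu,\nu)\preceq(\mu',\nu')$.
\end{corollary}

\begin{proof}
(i) Some $2\times2$ submatrix of $c_0$ has $c_{12}+c_{21}-c_{11}-c_{22}\ne0$. Exchanging its columns if necessary, we make this number positive. It equals $s_{21}$ when $\psi,\phi$ are chosen so that $s_{11}=s_{12}=s_{22}=0$. Now apply Proposition \ref{P-max} to $\max(\ell,-\ell)$.

(ii) One direction is Proposition \ref{P-max} with Lemma \ref{L-str}. The other is \eqref{zhang} with Jensen's inequality.
\end{proof}

To find staircases for a given cost, we close up a chordless path by moving one extra row through a connected set.

\begin{lemma}\label{L-close}
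Consider a chordless path and a connected set $I\subset Z$. For $z\in I$, let $J(z)$ be the set of indices $j$ minimizing $c_0(z,z'_j)-\phi_j$. Suppose that $\bigcup_{z\in I}J(z)$ contains $0$ and $n$ but misses a block $B$ of $N\ge1$ consecutive indices between them. Then $c_0$ has a staircase of order greater than $N/2$.
\end{lemma}

\begin{proof}
The points $z$ for which $J(z)$ has an element to the left of $B$ form a nonempty relatively closed subset of $I$. So do those for which it has an element to the right. These two sets cover $I$, so some $z$ belongs to both. Let $j_0$ and $j_1$ be the elements of $J(z)$ nearest to $B$ on the left and on the right.

Keep the columns $j_0,\dots,j_1$ and the rows $j_0,\dots,j_1-1$. Add the row $z$, with $\psi=-\min_j(c_0(z,z'_j)-\phi_j)$. The resulting slack matrix is nonnegative. Its zeros, viewed as edges between rows and columns, form a single cycle through all vertices, of length at least $2N+4\ge6$.

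Every other entry is thus a positive chord of this cycle. Choose a chord with the smallest value $\eta$. It cuts the cycle into two paths from a column to a row. The longer one has $2m-1\ge N+2$ edges for some $m$. Renumber its vertices in order as $z'_1,z_1,z'_2,z_2,\dots,z'_m,z_m$. Then $s_{ij}=0$ for $j\in\{i,i+1\}$, $s_{m1}=\eta$, and all remaining entries are at least $\eta$. This is a staircase of order $m$.
\end{proof}

The last lemma handles the exceptional costs.

\begin{lemma}\label{L-lin}
Suppose that for every finite $S\subset Z$, the function $\Cd(c_0,\alpha,\beta)$ on $\cP(S)^2$ is an affine function plus a nonnegative combination of terms $|\alpha(A)-\beta(B)|$ with $A,B\subset S$. Then $\lin$ implies $\preceq_{c_0}$.
\end{lemma}

\begin{proof}
By approximation in $L^1(\E\mu+\E\mu')$ and $L^1(\E\nu+\E\nu')$, the inequality defining $\lin$ extends to bounded Borel $u,v$. Applied to $M\pm\ell$ with a large constant $M$, it shows that the means agree. Hence \eqref{borel} holds for all finite-valued Borel $f,g$. A continuous map into a compact set is a uniform limit of such maps into the same set. We conclude by \eqref{lift} and the uniform continuity of $c_0$ on compact sets.
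\end{proof}

\section{Proofs of Main Theorems}

The continuous cost
\begin{equation}\label{ramp}
c_0(z,z')=\min\{1,(z-z')^+\}
\end{equation}
on $\R$ has a staircase of every order: take $z_i=z'_i=i$ and $\psi=\phi=0$.

\begin{proof}[Proof of Theorem \ref{T1}]
(a)$\Rightarrow$(c): Apply Corollary \ref{C-crit}(ii) to the cost \eqref{ramp}.

(c)$\Rightarrow$(b): Let $T(m,\dif m')$ be the conditional law of the second pair given the first, in a coupling as in the definition of $\preceq$. For $\pi'\in\cK(\mu',\nu')$, let $q(m')$ be the conditional mean of $\pi'$ given $(\mu',\nu')=m'$. Its pair of marginals is $m'$ for almost every $m'$. Therefore
$$
\pi_\omega:=\int q(m')\,T\big((\mu_\omega,\nu_\omega),\dif m'\big)
$$
has marginals $\mu_\omega,\nu_\omega$ almost surely. Replace it by $\mu_\omega\otimes\nu_\omega$ on the exceptional set. Then $\pi\in\cK(\mu,\nu)$ and $\E\pi=\E\pi'$.

(b)$\Rightarrow$(a): The value $\Cs(c,\mu,\nu)$ is the infimum of $\int c\,\dif\bar\pi$ over $\bar\pi\in\cA(\mu,\nu)$.
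\end{proof}

\begin{remark}
Small atoms cause only a small error. For the cost \eqref{ramp} and $S=\{1,\dots,n\}$, the function $\Gamma$ is $\frac12$-Lipschitz in each variable for the $\ell^1$ norm. Keeping the term $\theta$ from \eqref{var} in the proof of Lemma \ref{L-pur}, and using \eqref{psi}, we find that any two pairs satisfying (a) obey
$$
\E\Phi(\mu,\nu)\le\E\Phi(\mu',\nu')+3n^{3/2}\,\E\big(\theta(\mu')^{1/2}+\theta(\nu')^{1/2}\big).
$$
Here $\Phi$ is any maximum of $n$ statistics with $|u_k|,|v_k|\le1$.
\end{remark}

\begin{proof}[Proof of Corollary \ref{C1}]
(i) Let $(\mu,\nu)$ be the given pair. Theorem \ref{T1} gives $(\mu,\nu)\preceq(\mu',\nu')$. A mixture of atomless measures is atomless, so $(\mu,\nu)$ is atomless and the theorem also applies in the opposite direction. By Jensen's inequality, $\E\ell(\mu,\nu)^2=\E\ell(\mu',\nu')^2$ for every statistic $\ell$. In the coupling defining $\preceq$, the first variable is a conditional expectation of the second, so they agree almost surely. Countably many statistics separate the points of $\M$. Hence the two pairs agree almost surely in this coupling.

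(ii) Costs depending on one variable show that $\E\mu^k$ and $\E\nu^k$ converge weakly. These means are therefore tight, and so are the laws of the pairs on $\M$. For $c\in C_b(\X\times\Y)$, the bounded function $\Cd(c,\cdot,\cdot)$ is continuous, since optimal plans for converging marginals have subsequences converging to optimal plans \cite[Theorem 5.20]{Vi}. By \eqref{zhang}, every limit law has the same optimal values as $(\mu',\nu')$, and (i) identifies it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The set $\M$ is closed and convex in the space of pairs of finite signed measures, with the weak topology induced by $C_b(\X)\times C_b(\Y)$. By the Hahn--Banach theorem, $\Phi$ is a supremum of statistics. Since $\M$ is second countable, countably many suffice. Thus $\Phi(\mu,\nu)$ is the bounded increasing limit of finite maxima of statistics. Apply Proposition \ref{P-max}(i), with the cost \eqref{ramp}, to each of these.
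\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
The cost is not separable, since a continuous function whose second differences all vanish is affine.

{\bf (Step 1):} We prove (i). Let $S=\{z_1<\dots<z_m\}\subset\R$. List the same points as $z'_1,\dots,z'_m$, in increasing order if $h$ is convex and in decreasing order if $h$ is concave. The matrix $c_{ij}=c_0(z_i,z'_j)$ then satisfies
$$
\lambda_{kl}:=c_{k,l+1}+c_{k+1,l}-c_{kl}-c_{k+1,l+1}\ge0\qquad(k,l<m).
$$
Up to a separable matrix, $c_{ij}=-\sum_{k,l}\lambda_{kl}1_{\{i\le k,\,j\le l\}}$. Put $a_k=\alpha\{z_1,\dots,z_k\}$ and $b_l=\beta\{z'_1,\dots,z'_l\}$. A coupling gives the set $\{i\le k,\ j\le l\}$ mass at most $\min(a_k,b_l)$, and the monotone coupling of the indices attains all these bounds at once. Hence
$$
\Cd(c_0,\alpha,\beta)=\text{an affine function}+\frac12\sum_{k,l}\lambda_{kl}|a_k-b_l|.
$$
Lemma \ref{L-lin} and Corollary \ref{C-crit}(i) give (i).

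From now on $h$ is neither convex nor concave. By Corollary \ref{C-crit}(ii), we need staircases of arbitrarily large order. Their existence is unaffected if we translate or reflect the argument of $h$, or add an affine function to $h$.

{\bf (Step 2):} We show that some function $h_\sigma(t)=h(t)-\sigma t$ has a strict local minimum which is not global. On a fixed compact interval, $h_\sigma$ has a unique minimizer for all but countably many $\sigma$. Indeed, its minimum is concave in $\sigma$, and each minimizer $t$ supplies the supergradient $-t$.

Suppose that all strict local minima of all $h_\sigma$ are global. Since $h$ is not concave, it dips below its chord on some compact interval. For $\sigma$ near the slope of that chord, the minimizers of $h_\sigma$ on the interval are interior. So some $h_\sigma$ has a strict local minimum, hence a global one. The convex envelope $\hat h$ of $h$ is therefore finite and touches $h$ somewhere.

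Since $h$ is not convex, the open set $\{h>\hat h\}$ is nonempty. Take one of its components. It has a finite endpoint $a$, and $\hat h$ is affine on it. Subtracting this affine function, and reflecting if necessary, we obtain
$$
h\ge0,\qquad h(a)=0,\qquad \hat h(b)=0<h(b)\ \text{ for some }b>a.
$$
For $0<\sigma<h(b)/(b-a)$, all minimizers of $h_\sigma$ on $[a-1,b]$ lie in $[a,b)$. Choose such a $\sigma$ with a unique minimizer $t_0$. By assumption it is a global minimizer. Then $\hat h(b)\ge h(t_0)+\sigma(b-t_0)>0$, a contradiction.

{\bf (Step 3):} By Step 2 we may assume that $h(0)=0$, that $h>0$ on $[-r,r]\setminus\{0\}$ for some $r>0$, and that $h<0$ on some open interval. For small $\lambda>0$, let $t^-$ and $t^+$ be the least and greatest points of $\{t\in[-r,r]:h(t)\le\lambda\}$. Then $t^-<0<t^+$, $h(t^\pm)=\lambda$, and $\eps:=t^+-t^-$ tends to $0$ with $\lambda$. For integers $k$ put
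$$
H(k):=h(t^-+k\eps)-\lambda .
$$
We have $H(0)=H(1)=0$, and $H(k)>0$ for all other $k$ with $|t^-+k\eps|\le r$. For small $\lambda$, some value of $H$ is negative.

Among the $k\notin\{0,1\}$ with $H(k)\le0$, choose one nearest to $1/2$. Reflecting $h$ replaces $H(k)$ by $H(1-k)$, so we may assume that it is $k=-n$ with $n\ge1$. Then
$$
t^--n\eps<-r,\qquad H(k)>0\ \text{ for }-n<k\le n,\ k\ne0,1.
$$
Take $z_i=i\eps$ for $0\le i<n$, $z'_j=t^-+j\eps$ for $0\le j\le n$, $\psi_i=0$ and $\phi_j=\lambda$. The slack matrix is $H(j-i)$, so it is a chordless path.

We apply Lemma \ref{L-close} with $I=[(n-1)\eps,n\eps]$. At the left endpoint $n\in J(z)$. At the right endpoint $0\in J(z)$, because $H(-n)\le0$. Let $B$ be the block of indices $j$ with $z'_j-I\subset[-r,-r/2]$. The intervals $z'_j-I$ have length $\eps$ and tile $[t^--n\eps,t^+]$, so $|B|\ge r/(2\eps)-2$. For small $\lambda$,
$$
\max_{[t^-,t^+]}h<\min_{r/2\le|t|\le r}h(t).
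$$
Since $z'_n-I=[t^-,t^+]$, column $n$ is strictly cheaper than every column of $B$, for every $z\in I$. Thus no $J(z)$ meets $B$. As $\lambda\downarrow0$, Lemma \ref{L-close} gives staircases of arbitrarily large order.
\end{proof}

\section{Comparison by Wasserstein Metrics between Kernels}

Let $(Z,d)$ be a metric space and $p\ge1$. For kernels $\kappa,\kappa'$ from one probability space to a compact subset of $Z$, the Wasserstein metric of \cite[Section 4]{Zh} is
$$
\cW_p(\kappa,\kappa')=\big(\E W_p(\kappa_\omega,\kappa'_\omega)^p\big)^{1/p}.
$$
By \eqref{lift}, the relation $(\mu,\nu)\preceq_{d^p}(\mu',\nu')$ means that
\begin{equation}\label{W}
\cW_p(f_\#\mu,g_\#\nu)\le\cW_p(f_\#\mu',g_\#\nu')
\end{equation}
for all continuous $f:\X\to Z$ and $g:\Y\to Z$ with relatively compact ranges.

Recall that an \emph{$\R$-tree} is a geodesic space containing no simple closed curve. Trees are already known to be special for $p=1$: the Kantorovich--Rubinstein norm embeds linearly and isometrically in an $L^1$ space exactly for subsets of $\R$-trees \cite{Go}. The next theorem shows that every other geodesic space detects the whole Blackwell order.

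\begin{theorem}\label{T4}
Let $Z$ be a geodesic space with at least two points, and let $p\ge1$. Let $(\mu',\nu')$ be atomless and $(\mu,\nu)$ arbitrary. The validity of \eqref{W} for all such $f,g$ is equivalent to

(i) $(\mu,\nu)\lin(\mu',\nu')$, if $Z$ is isometric to an interval of $\R$, or if $p=1$ and $Z$ is an $\R$-tree;

(ii) $(\mu,\nu)\preceq(\mu',\nu')$, in all other cases.
\end{theorem}

In particular, for any one value of $p$, observables with values in $\R^2$ suffice in Theorem \ref{T1}. By Remark \ref{R-pop}, observables with values in $\R$ do not.

\begin{proof}
{\bf (Step 1):} We prove (i). The cost $d^p$ is not separable, so by Corollary \ref{C-crit}(i) it suffices to check the hypothesis of Lemma \ref{L-lin}. For an interval this is Step 1 of the proof of Theorem \ref{T3}. In an $\R$-tree, a finite set $S$ spans a finite weighted tree, and the standard formula (see \cite{EM}) reads
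$$
W_1(\alpha,\beta)=\sum_e|e|\,|\alpha(S_e)-\beta(S_e)|.
$$
Here $|e|$ is the length of the edge $e$, and $S_e$ is the part of $S$ on one side of it.

In case (ii), either $Z$ contains a simple closed curve, or $p>1$ and $Z$ is an $\R$-tree with a branch point. In each situation we construct staircases of arbitrarily large order, so that Corollary \ref{C-crit}(ii) applies.

{\bf (Step 2):} Let $\Sigma\subset Z$ be a simple closed curve. Fix distinct $o,m\in\Sigma$, put $r=d(o,m)$, and let $U$ be the open ball of radius $r/8$ about $o$. Remove from $\Sigma$ a small open arc around $o$ whose closure lies in $U$. Parametrize the remaining arc, which contains $m$, by a homeomorphism $\gamma$ from $[0,1]$.

Given a small $\eps>0$, put $\tau_0=0$ and write $w_k=\gamma(\tau_k)$. As long as $d(w_k,\gamma(1))>\eps$, let
$$
\tau_{k+1}:=\max\{\tau:d(\gamma(\tau),w_k)\le\eps\}.
$$
By uniform continuity of $\gamma$, this stops at some $w_M$. By construction,
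$$
d(w_k,w_{k+1})=\eps,\qquad d(w_k,w_l)>\eps\ \text{ for }l\ge k+2.
$$
With $n=\lfloor M/2\rfloor$, the choices $z_i=w_{2i+1}$, $z'_j=w_{2j}$, $\psi_i=0$ and $\phi_j=\eps^p$ therefore give a chordless path.

Since $\gamma^{-1}$ is uniformly continuous, the mesh of the partition of $[0,1]$ by the $\tau_k$ tends to $0$ with $\eps$. For small $\eps$, some column $z'_{j_*}$ is thus within $r/4$ of $m$. Moreover, the arc $I$ of $\Sigma$ from $z'_n$ to $z'_0$ through $o$ lies in $U$.

Let $B=\{j:|j-j_*|\le r/(8\eps)\}$. Consecutive columns are at most $2\eps$ apart, so the columns of $B$ are within $r/2$ of $m$. In particular $B\subset\{1,\dots,n-1\}$, and $|B|\ge r/(8\eps)$. The set $J(z)$ consists of the columns nearest to $z$. Each $z\in I$ is within $r/4$ of $z'_0$ and at distance at least $3r/8$ from the columns of $B$. Hence $J(z)\cap B=\emptyset$. Finally $0\in J(z'_0)$ and $n\in J(z'_n)$. Apply Lemma \ref{L-close} and let $\eps\downarrow0$.

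{\bf (Step 3):} Let $p>1$, and let $Z$ be an $\R$-tree with a branch point. It contains an isometric tripod with three legs of some common length $L/2$. Let $x,y$ be the tips of two legs, and let $\gamma:[0,L]\to Z$ be the geodesic from $x$ to $y$. The number $R:=2^{-1/p}L$ lies in $(L/2,L)$. So the third leg contains a point $o$ with $d(x,o)=d(y,o)=R$.

Fix $n\ge2$, and choose $\eps>0$ with $R+2n\eps\le L$. Put $l=L-n\eps$ and $\Delta=(l+\eps)^p-l^p$. We shall use that
\begin{equation}\label{step}
|a^p-b^p|\le pl^{p-1}\eps<\Delta\quad\text{if }a,b\in[0,l]\text{ and }|a-b|\le\eps.
\end{equation}
Take $z'_0=o$, $\phi_0=0$, and
\begin{align*}
z_i&=\gamma(i\eps), & \psi_i&=i\Delta-R^p &&(0\le i<n),\\
z'_j&=\gamma(l+j\eps), & \phi_j&=l^p+j\Delta-R^p &&(1\le j\le n).
\end{align*}
For $j\ge1$ the slack is
$$
s_{ij}=(l+(j-i)\eps)^p-l^p-(j-i)\Delta.
$$
By strict convexity, it vanishes for $j-i\in\{0,1\}$ and is positive otherwise. For $j=0$ we have $s_{i0}=d(z_i,o)^p-R^p+i\Delta$. This vanishes at $i=0$, and it increases strictly with $i$ by \eqref{step}, because $d(z_i,o)\le R+n\eps\le l$. So we have a chordless path.

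Let $I$ be the geodesic from $y$ to $o$, and put $q_j(z)=d(z,z'_j)^p-\phi_j$. For $z\in I$ and $j\ge1$ we have $d(z,z'_j)\le R+n\eps\le l$. By \eqref{step}, $q_1(z)>\dots>q_n(z)$, so $J(z)\subset\{0,n\}$. At the endpoints of $I$,
$$
q_n(y)=-\phi_n<0<q_0(y),\qquad q_n(o)=L^p-l^p-n\Delta\ge0=q_0(o).
$$
The last inequality is convexity, since $L=l+n\eps$. Thus $n\in J(y)$ and $0\in J(o)$. Lemma \ref{L-close} applies with $B=\{1,\dots,n-1\}$, and $n$ was arbitrary.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKRRW} R. J. Aumann, Y. Katznelson, R. Radner, R. W. Rosenthal and B. Weiss: Approximate purification of mixed strategies. Math. Oper. Res. 8 (1983), 327--341.

\bibitem{Bl} D. Blackwell: Equivalent comparisons of experiments. Ann. Math. Statist. 24 (1953), 265--272.

\bibitem{BM} V. I. Bogachev and I. I. Malofeev: Kantorovich problems and conditional measures depending on a parameter. J. Math. Anal. Appl. 486 (2020), 123883.

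\bibitem{DWW} A. Dvoretzky, A. Wald and J. Wolfowitz: Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. Ann. Math. Statist. 22 (1951), 1--21.

\bibitem{EM} S. N. Evans and F. A. Matsen: The phylogenetic Kantorovich--Rubinstein metric for environmental sequence samples. J. R. Stat. Soc. Ser. B 74 (2012), 569--592.

\bibitem{FGZ} Y. Fan, E. Guerre and D. Zhu: Partial identification of functionals of the joint distribution of ``potential outcomes''. J. Econometrics 197 (2017), 42--59.

\bibitem{FR} S. Firpo and G. Ridder: Partial identification of the treatment effect distribution and its functionals. J. Econometrics 213 (2019), 210--234.

\bibitem{Go} A. Godard: Tree metrics and their Lipschitz-free spaces. Proc. Amer. Math. Soc. 138 (2010), 4311--4320.

\bibitem{JLS} W. Ji, L. Lei and A. Spector: Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

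\bibitem{KZ} E. Kalai and E. Zemel: Totally balanced games and games of flow. Math. Oper. Res. 7 (1982), 476--478.

\bibitem{KM} G. Koshevoy and K. Mosler: Lift zonoids, random convex hulls and the variability of random vectors. Bernoulli 4 (1998), 377--399.

\bibitem{LV} L. Leskel\"a and M. Vihola: Conditional convex orders and measurable martingale couplings. arXiv:1404.0999.

\bibitem{Ma} G. D. Makarov: Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. Theory Probab. Appl. 26 (1982), 803--806.

\bibitem{Po} T. Popoviciu: Sur certaines in\'egalit\'es qui caract\'erisent les fonctions convexes. An. \c Sti. Univ. ``Al. I. Cuza'' Ia\c si 11B (1965), 155--164.

\bibitem{Ru} L. R\"uschendorf: Random variables with maximum sums. Adv. Appl. Probab. 14 (1982), 623--632.

\bibitem{St} V. Strassen: The existence of probability measures with given marginals. Ann. Math. Statist. 36 (1965), 423--439.

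\bibitem{Vi} C. Villani: Optimal Transport, Old and New. Springer, Berlin, 2009.

\bibitem{WZ} J. Wiesel and E. Zhang: An optimal transport based characterization of convex order. arXiv:2207.01235.

\bibitem{Zh} X. Zhang: Stochastic Monge-Kantorovich problem and its duality. arXiv:1001.0094.

\end{thebibliography}

\end{document}
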